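# Prior near-ignorance for regular exponential families with an arbitrary natural parameter space

Claude

*Autonomous unpublished manuscript*

Benavoli and Zaffalon proposed a conjugate model of prior near-ignorance for exponential families whose natural parameter space $\mathscr W$ is $\mathbb R^k$. It rests on four properties: invariance, near-ignorance, learning and convergence. They conjectured that a negative number of pseudo-observations extends the model to other spaces. This paper treats all regular families. The answer depends on one number $\alpha_*$, the least order at which the Laplace transform blows up at the boundary of $\mathscr W$. If $\alpha_*>0$, limits of truncated conjugate priors have all four properties. On bounded uniformly continuous functions they are invariant under the homeomorphisms of $\mathscr W$ and are as ignorant as convergence permits. Convergence has rate $n^{-1/2}$ when the sample means stay in a compact subset of the mean space. If $\alpha_*=0$, no set of priors, conjugate or not, is this ignorant and gives the norm of the mean a finite upper posterior expectation. In general, $1/\alpha_*$ is the exact threshold on the sample size for such finiteness.

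**Keywords:** Prior ignorance, exponential families, conjugate priors, lower and upper expectations.

**AMS Subject Classification:** 62C10; 62F15.

## 1. Introduction

An analyst who knows almost nothing about a parameter $w\in\mathscr W$ may describe this state by a set of priors. The set should leave the expectations of interest undetermined before sampling, yet let the data determine them afterwards. Walley [1] called such sets near-ignorance priors. Examples include the imprecise Dirichlet model [2] and the models for a real parameter in [3, 4].

For exponential families, sets of proper conjugate priors were studied by Quaeghebeur and de Cooman [5], and their geometry by Bickis [6]. Benavoli and Zaffalon obtained near-ignorance for one parameter in [7] and turned to $k$ parameters in [8]. Their main result [8, Th. 4.6] assumes $\mathscr W=\mathbb R^k$. It asserts that limits of truncations of the kernels $\exp(\ell^Tw)$, with $\ell$ in a compact convex neighbourhood of the origin, are translation invariant, are ignorant about the components of the mean, learn and converge.

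The assumption $\mathscr W=\mathbb R^k$ excludes the Gamma, negative binomial, Dirichlet and Wishart families, and the Normal family with unknown variance. In [8, Sec. 6], the Normal and exponential cases are approached through conjugate kernels with a negative number of pseudo-observations. The authors conjecture that the device works for other families, but doubt that a general theory is possible.

We give such a theory for regular families. It is governed by an index $\alpha_*\in[0,\infty]$ (Definition 3.2), which is infinite when $\mathscr W=\mathbb R^k$.

- In every regular family, truncated conjugate kernels are ignorant about all linear functions of the mean. They also learn and converge, at rate $n^{-1/2}$, when the sample means stay in a compact subset of the mean space (Theorem 4.4(a)).
- If $\alpha_*>0$, they can be chosen so that, on bounded uniformly continuous functions, they are invariant under all homeomorphisms of $\mathscr W$ and ignorant on the largest class compatible with convergence (Theorems 4.4(b) and 5.1).
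- No model that is ignorant on this class has a finite upper posterior expectation for the norm of the mean when $n<1/\alpha_*$. Some model has one for every $n>1/\alpha_*$ (Theorems 4.4(c) and 5.2). Both statements concern sample means inside the mean space.

Thus, for this class of functions, the conjectured construction succeeds exactly when any construction does. For the logarithmic series family and the two-parameter Gamma family, none does.

Two earlier ideas are used. Druilhet and Saint Loubert Bié [9] showed that finitely additive limits of proper priors are not determined by the improper limit, and that they depend on the truncating sets. We exploit this by admitting all compact truncations. Our negative results adapt the argument of Piatti et al. [10], who showed that ignorance persists if the likelihood is positive where the extreme priors concentrate. Here the likelihood vanishes there, and its rate of decay decides the matter.

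**Notation.** $B(x,r)$ is an open Euclidean ball, and $d(w)$ is the distance from $w$ to the boundary $\partial\mathscr W$. We write $w\to\partial$ when $w$ leaves every compact subset of $\mathscr W$; this includes $|w|\to\infty$. The space of bounded uniformly continuous functions on $\mathscr W$ is $\mathscr U$. Unspecified integrals are Lebesgue integrals over $\mathscr W$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Four Properties of a Near-Ignorance Model

The following definition covers both sets of proper priors and limits of truncations.

**Definition 2.1.** A *model* is a non-empty collection of nets $(P_i)$ of countably additive Borel probabilities on $\mathscr W$. Its upper and lower expectations are
$$\overline E[g]=\sup_{(P_i)}\ \limsup_i\int g\,dP_i,\qquad \underline E[g]=-\overline E[-g].$$
Given $n$ observations with sample mean $y$, the posterior bounds $\overline E[g|n,y]$ and $\underline E[g|n,y]$ are defined in the same way, after applying Bayes' rule to each $P_i$.

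A set of proper priors corresponds to constant nets. We call a sequence of observations *interior* if its sample means $\hat y_n$ eventually stay in a compact subset of the mean space $\mathscr Y_0$ of Section 3. Under every $w$, almost every sequence is interior. Let $E^*[\cdot|n,y]$ be the posterior expectation under the flat prior. We use the properties of [8] in the following form.

**(A1) Invariance** under a group $\mathscr F$, on a class $\mathscr G_1$. We have $\underline E[g\circ f]=\underline E[g]$ whenever $f\in\mathscr F$ and $g,g\circ f\in\mathscr G_1$.

**(A2) Prior ignorance** on $\mathscr G_0$. We have $\underline E[g]=\inf g$ and $\overline E[g]=\sup g$ for $g\in\mathscr G_0$.

**(A3) Learning** on $\mathscr G$. Let $g\in\mathscr G$ satisfy $\underline E[g]<\overline E[g]$. Along every interior sequence, for all large $n$, at least one posterior bound of $g$ differs from the corresponding prior bound.

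**(A4) Convergence** on $\mathscr G$. Along every interior sequence, both posterior bounds of each $g\in\mathscr G$ differ from $E^*[g|n,\hat y_n]$ by $o(1)$.

Clearly (A4) implies (A3). In [8] these two properties are worded for all sequences. Section 7 shows that they cannot both hold in that form at the level of ignorance reached here.

Translations are not the appropriate transformations for a general $\mathscr W$. On $(-\infty,0)$, the indicator of $(-a,0)$ composed with $w\mapsto w-a$ is zero, so invariance would exclude ignorance about the hypothesis $w>-a$. We use the group of all homeomorphisms of $\mathscr W$, which contains the translations when $\mathscr W=\mathbb R^k$.

For (A2), our target is
$$\mathscr G_\partial=\Big\{g\in\mathscr U:\ \limsup_{w\to\partial}g=\sup g,\ \ \liminf_{w\to\partial}g=\inf g\Big\}.$$
By Theorem 5.1, convergence on $\mathscr U$ rules out ignorance about any other function in $\mathscr U$.

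## 3. Regular Exponential Families

Let $\mu$ be a measure on $\mathbb R^k$ that is not concentrated on an affine hyperplane, and put
$$b(w)=\ln\int_{\mathbb R^k} e^{x^Tw}\mu(dx),\qquad Q_w(dx)=e^{x^Tw-b(w)}\mu(dx).$$
Observations are i.i.d. copies of $Y\sim Q_w$. We assume throughout that the family is *regular*, that is, the convex set $\mathscr W=\{b<\infty\}$ is non-empty and open. Let $\mathscr Y_0$ be the interior of the convex hull of the support of $\mu$.

We use three standard facts [11]. The function $b$ is smooth on $\mathscr W$ with positive definite Hessian. It tends to $+\infty$ at each point of $\partial\mathscr W$. The mean map $\nabla b$ is a diffeomorphism of $\mathscr W$ onto $\mathscr Y_0$.

For $y\in\mathscr Y_0$, put $w_y=(\nabla b)^{-1}(y)$ and
$$D_y(w)=b(w)-b(w_y)-y^T(w-w_y)\ge0.$$
The likelihood of $n$ observations with mean $y$ is proportional to $e^{-nD_y}\le1$. The next lemma is classical, and part (ii) is due to Diaconis and Ylvisaker [12].

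**Lemma 3.1.**

*(i) For each compact $C\subset\mathscr Y_0$ there are $\delta,c_1,c_2>0$ such that the balls $B(w_y,\delta)$, $y\in C$, lie in one compact subset of $\mathscr W$, and*
$$c_1|w-w_y|^2\le D_y(w)\le c_2|w-w_y|^2\ \text{ on }B(w_y,\delta),\qquad D_y(w)\ge c_1\delta|w-w_y|\ \text{ elsewhere}.$$
*Moreover $D_y(w)\to\infty$ as $w\to\partial$.*

*(ii) For $m>0$ and $y\in\mathscr Y_0$, the function $(1+|\nabla b|)e^{-mD_y}$ is integrable. Under the density proportional to $e^{-mD_y}$, the mean of $\nabla b$ is $y$.*

*Proof.* The quadratic bounds follow from Taylor's formula, and the linear bound from convexity. Together with the blow-up of $b$ at $\partial\mathscr W$, they give (i).

Hence $\phi=e^{-mD_y}$ decays exponentially. On each line parallel to the $i$-th axis, $\phi$ is unimodal and tends to zero at both ends of its domain. On that line $|\partial_i\phi|$ therefore integrates to twice the maximum of $\phi$, and $\partial_i\phi$ integrates to zero. Since $\partial_i\phi=m(y_i-\partial_ib)\phi$, integration over the other coordinates gives (ii). □

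**Definition 3.2.** The *order* of the family at $z\in\partial\mathscr W$ and its *index* are
$$\alpha(z)=\limsup_{w\to z}\frac{b(w)}{\ln(1/d(w))}\in[0,\infty],\qquad \alpha_*=\inf_{z\in\partial\mathscr W}\alpha(z),$$
with $\alpha_*=\infty$ if $\mathscr W=\mathbb R^k$. A positive function *diverges at* $z$ if its integral over $B(z,\varepsilon)\cap\mathscr W$ is infinite for every $\varepsilon>0$.

The order controls two things: whether the likelihood can offset the growth of the mean, and whether a conjugate kernel can push its mass to the boundary.

**Lemma 3.3.** *Let $z\in\partial\mathscr W$ and let $n,\nu>0$ be real.*

*(i) If $n\alpha(z)<1$, then $|\nabla b|e^{-nb}\to\infty$ as $w\to z$.*

*(ii) If $n\alpha(z)>1$, then $\liminf_{w\to z}|\nabla b|e^{-nb}=0$.*

*(iii) If $\nu\alpha(z)>k$, then $e^{\nu b}$ diverges at $z$. If $\mathscr W$ is a polyhedron and $\nu\alpha_*>1$, then $e^{\nu b}$ diverges at every boundary point.*

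*Proof.* (i) Suppose that $w_j\to z$ and $|\nabla b(w_j)|\le ce^{nb(w_j)}$. Fix a ball $B(w_0,r)\subset\mathscr W$, and put
$$\theta_j=e^{-nb(w_j)}\to0,\qquad v_j=(1-\theta_j)w_j+\theta_jw_0\to z.$$
Convexity of $\mathscr W$ gives $d(v_j)\ge r\theta_j$, so $\ln(1/d(v_j))\le nb(w_j)+c$. Convexity of $b$ gives
$$b(v_j)\ge b(w_j)-\theta_j|\nabla b(w_j)|\,|w_0-w_j|\ge b(w_j)-c.$$
Since $b(w_j)\to\infty$, we get $\alpha(z)\ge1/n$, a contradiction.

For the other parts, note that for any $\beta<\alpha(z)$ there are points
$$w_j\to z\quad\text{with}\quad e^{b(w_j)}\ge d_j^{-\beta},\qquad d_j=d(w_j).\tag{1}$$

(ii) We use a penalization in the spirit of Ekeland [13]. Take $\beta>1/n$ in (1) and put $u=e^{-nb}$, so that $u(w_j)=o(d_j)$. Minimize
$$u(w)+4u(w_j)|w-w_j|^2/d_j^2$$
over $|w-w_j|\le d_j/2$. Its values on the bounding sphere exceed its value at the centre, so a minimizer $v_j$ is interior. Therefore
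$$n|\nabla b(v_j)|e^{-nb(v_j)}=|\nabla u(v_j)|\le4u(w_j)/d_j\to0,$$
and $v_j\to z$.

(iii) Let $S\subset\mathscr W$ be symmetric about $w_j$. Of any two symmetric points of $S$, at least one satisfies $b\ge b(w_j)$. Thus
$$\int_Se^{\nu b}\ge\tfrac12\operatorname{vol}(S)\,d_j^{-\nu\beta}.\tag{2}$$
Take $\beta>k/\nu$ and $S=B(w_j,d_j)$. The right side tends to infinity, while $S$ eventually lies in any given $B(z,\varepsilon)$.

For a polyhedron, first let $z$ lie in the relative interior of a facet. For small $\varepsilon$, the set $B(z,\varepsilon)\cap\mathscr W$ is a half-ball. For large $j$ it contains the open cylinder centred at $w_j$ with radius $\varepsilon/2$ parallel to the facet and half-height $d_j$. This cylinder has volume $cd_j$, so $\beta>1/\nu$ suffices in (2). Such points $z$ are dense in $\partial\mathscr W$, and the set of points of divergence is closed. □

## 4. Near-Ignorance for an Arbitrary Natural Parameter Space

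Fix a bounded set $\mathbb L\subset\mathbb R^k$ containing the origin, and a point $y_*\in\mathscr Y_0$. For a continuous function $\rho\ge1$, let $\mathscr M(\rho)$ be the model that has, for each $\ell\in\mathbb L$, the net of densities
$$p_{\ell,K}(w)\propto\rho(w)\exp(\ell^Tw)I_K(w).$$
Here $K$ ranges over the compact subsets of $\mathscr W$ with non-empty interior, ordered by inclusion.

The *conjugate model* is $\mathscr M_\nu=\mathscr M(e^{\nu D_{y_*}})$, where $\nu\ge0$. Its kernels are proportional to
$$\exp\big((\ell-\nu y_*)^Tw+\nu b(w)\big),\qquad \ell\in\mathbb L.\tag{3}$$
These are conjugate kernels with $n_0=-\nu$ pseudo-observations, of the kind suggested in [8, Sec. 6]. Three lemmas prepare the main theorem.

**Lemma 4.1.** *Let $\pi>0$ be continuous and $g$ be Borel and locally bounded. Put $E_K[g]=\int_Kg\pi/\int_K\pi$, and let $s\in\mathbb R$.*

*(i) If $\int(g-s)^+\pi=\infty$, then $\limsup_KE_K[g]\ge s$.*

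*(ii) If $\int(g-s)^+\pi<\infty$ and $\int\pi=\infty$, then $\limsup_KE_K[g]\le s$.*

*Proof.* (i) Given $K_0$, inner regularity provides a compact $K_1\subset\{g>s\}\setminus K_0$ with $\int_{K_1}(g-s)\pi>\int_{K_0}|g-s|\pi$. Then $E_{K_0\cup K_1}[g]>s$.

(ii) We have $E_K[g]-s\le\int(g-s)^+\pi\big/\int_K\pi\to0$. □

**Lemma 4.2.** *The model $\mathscr M(\rho)$ satisfies (A2) for every function $a^T\nabla b$, $a\in\mathbb R^k$. If $\rho$ diverges at every point of $\partial\mathscr W$, then also*
$$\overline E[g]=\limsup_{w\to\partial}g(w),\qquad \underline E[g]=\liminf_{w\to\partial}g(w)\qquad(g\in\mathscr U).\tag{4}$$

*Proof.* Both classes of functions are closed under negation, so it suffices to treat upper expectations.

Let $a\ne0$ and $t<h(a)$, where $h(a)=\sup_{y\in\mathscr Y_0}a^Ty=\sup a^T\nabla b$. For $v\in\mathscr W$, let $\tau_+=\sup\{\tau:v+\tau a\in\mathscr W\}$. Then
$$b(v+\tau a)-\tau t\to\infty\qquad\text{as }\tau\uparrow\tau_+.\tag{5}$$
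If $\tau_+<\infty$, this is the blow-up of $b$ at the boundary. Otherwise take $t'\in(t,h(a))$. Since $\mu(a^Tx>t')>0$, restricting the integral defining $b$ to this half-space gives $b(v+\tau a)\ge\tau t'-c$ for $\tau\ge0$, and (5) follows.

The derivative of the left side of (5) is $a^T\nabla b-t$. So $(a^T\nabla b-t)^+$ has infinite integral on every line in direction $a$ that meets $\mathscr W$. Fubini's theorem and Lemma 4.1(i), with $\pi=\rho\ge1$, give $\overline E[a^T\nabla b]\ge t$. Hence $\overline E[a^T\nabla b]=h(a)$.

Now assume the divergence condition. Every kernel $\rho e^{\ell^Tw}$ has infinite integral, by divergence if $\partial\mathscr W\ne\emptyset$, and because $\rho\ge1$ if $\mathscr W=\mathbb R^k$. If $s>\limsup_{w\to\partial}g$, then $(g-s)^+$ has compact support in $\mathscr W$. Lemma 4.1(ii) gives $\overline E[g]\le s$.

Conversely, let $s<s'<\limsup_{w\to\partial}g$. By uniform continuity there are $w_j\to\partial$ and $\varepsilon>0$ such that $g>s'$ on each $B(w_j,\varepsilon)\cap\mathscr W$. If one of these balls contains a boundary point, then $\int_{\{g>s'\}}\rho=\infty$ by divergence. Otherwise all the balls lie in $\mathscr W$. Then $|w_j|\to\infty$, and their union has infinite volume. In both cases Lemma 4.1(i) gives $\overline E[g]\ge s$. □

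The third lemma is a uniform Laplace estimate.

**Lemma 4.3.** *Let $\rho\ge1$ be locally Lipschitz and $V\ge1$ be continuous, with $\int V\rho e^{-mD_{y_*}}<\infty$ for some $m>0$. For each compact $C\subset\mathscr Y_0$ there are $N,M$ such that $\mathscr M(\rho)$ satisfies*
$$\big|\overline E[g|n,y]-E^*[g|n,y]\big|\le Mn^{-1/2},\qquad \big|\underline E[g|n,y]-E^*[g|n,y]\big|\le Mn^{-1/2}\tag{6}$$
*for all $n\ge N$, $y\in C$ and Borel $g$ with $|g|\le V$. Moreover $E^*[\min(1,|w-w_y|)\,|n,y]\le Mn^{-1/2}$.*

*Proof.* All constants below are uniform in $y\in C$ and $\ell\in\mathbb L$. Let $q$ be the density proportional to $e^{-nD_y}$, let $B=B(w_y,\delta)$ be as in Lemma 3.1, and put
$$\psi(w)=\frac{\rho(w)}{\rho(w_y)}e^{\ell^T(w-w_y)}.$$
Lemma 3.1 gives
$$\int e^{-nD_y}\ge cn^{-k/2},\qquad \int_B|w-w_y|e^{-nD_y}\le cn^{-(k+1)/2}.$$
On $B$ we have $V\le c$ and $|\psi-1|\le c|w-w_y|$.

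Off $B$ we have $D_y\ge c_1\delta^2$ and $1+|w|\le cD_y$. The function $D_{y_*}-D_y$ is affine with bounded coefficients. Hence $mD_{y_*}+|\ell^T(w-w_y)|\le N_0D_y$ off $B$, for some $N_0$. For $n\ge N_0$ it follows that
$$\int_{\mathscr W\setminus B}V\max(\psi,1)e^{-nD_y}\le e^{-(n-N_0)c_1\delta^2}\int V\rho e^{-mD_{y_*}}.$$
Combining the two regions gives the last assertion of the lemma, and also
$$\int Vq\le c,\qquad \int V|\psi-1|q\le cn^{-1/2}.$$

Put $Z=\int\psi q$, so that $|Z-1|\le cn^{-1/2}$. Along the net indexed by $K$, the posterior expectation of $g$ converges to $\int gp$, where $p=\psi q/Z$. For large $n$,
$$\int V|p-q|\le\frac1Z\Big(\int V|\psi-1|q+|Z-1|\int Vq\Big)\le cn^{-1/2}.$$
Taking extrema over $\ell$ proves (6). □

Let $\mathscr B$ be the space of Borel functions bounded in absolute value by a multiple of $1+|\nabla b|$.

**Theorem 4.4.** *Consider any regular exponential family.*

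*(a) For every $\nu\ge0$, the model $\mathscr M_\nu$ satisfies (A2) for all functions $a^T\nabla b$, and (A3)–(A4) on $\mathscr B$, with the rate (6) for $V=1+|\nabla b|$. Whenever*
$$n>\nu\quad\text{and}\quad y_p=\frac{ny-\nu y_*+\ell}{n-\nu}\in\mathscr Y_0,\tag{7}$$
*the limit posterior for $\ell$ is the conjugate density proportional to $\exp\big((n-\nu)(y_p^Tw-b(w))\big)$, and the posterior mean of $\nabla b$ is $y_p$.*

*(b) Let $\alpha_*>0$ and $\nu>k/\alpha_*$. If $\mathscr W$ is a polyhedron, $\nu>1/\alpha_*$ suffices, and if $\mathscr W=\mathbb R^k$, so does $\nu\ge0$. Then $\mathscr M_\nu$ satisfies (4). Consequently it satisfies (A2) on $\mathscr G_\partial$, and (A1) on $\mathscr U$ under all homeomorphisms of $\mathscr W$. For $\mathscr W=\mathbb R^k$ and $\nu=0$, it is also translation invariant on all bounded Borel functions.*

*(c) If $n\alpha_*<1$, every model satisfying (A2) on $\mathscr G_\partial$ has*
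$$\overline E\big[\,|\nabla b|\ \big|\,n,y\big]=\infty\qquad\text{for all }y\in\mathscr Y_0.$$

*In particular, a model satisfying (A2) on $\mathscr G_\partial$ and (A4) for $|\nabla b|$ exists if and only if $\alpha_*>0$. In that case a conjugate model satisfies (A1)–(A4), on the classes given in (a) and (b).*

*Proof.* (a) Property (A2) is Lemma 4.2. Lemma 4.3 applies with $V=1+|\nabla b|$ and any $m>\nu$, by Lemma 3.1(ii). This gives (A4), and hence (A3). Multiplying (3) by the likelihood gives the stated posterior kernel. Lemma 3.1(ii) shows that it is proper and gives its mean.

(b) The ratio $e^{\nu D_{y_*}}/e^{\nu b}$ is bounded away from zero on bounded sets. By Lemma 3.3(iii), $e^{\nu D_{y_*}}$ therefore diverges at every boundary point. This condition is empty when $\mathscr W=\mathbb R^k$. Lemma 4.2 now gives (4), and with it (A2) on $\mathscr G_\partial$.

A homeomorphism permutes the compact subsets of $\mathscr W$. It thus preserves the limits in (4), which proves (A1). Finally, let $\mathscr W=\mathbb R^k$ and $\pi=e^{\ell^Tw}$. A change of variables gives $E_K[g(\cdot+a)]=E_{K+a}[g]$, and $K\mapsto K+a$ is an order isomorphism of the index set. This proves translation invariance.

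(c) Choose $z\in\partial\mathscr W$ with $n\alpha(z)<1$, and put $g(w)=(1-|w-z|/\varepsilon)^+$. Either $\mathscr W$ is unbounded or it has a second boundary point, so $g\in\mathscr G_\partial$ for small $\varepsilon$. Since $\overline E[g]=1$, some net has $P_i(B(z,\varepsilon)\cap\mathscr W)>1/2$ on a cofinal set of indices. For these indices, $e^{-nD_y}\le1$ gives
$$\frac{\int|\nabla b|e^{-nD_y}dP_i}{\int e^{-nD_y}dP_i}\ge\frac12\inf_{B(z,\varepsilon)\cap\mathscr W}|\nabla b|e^{-nD_y}.$$
The right side is therefore a lower bound for the upper posterior expectation. As $\varepsilon\to0$ it tends to infinity, by Lemma 3.3(i) and the boundedness of $D_y-b$ near $z$.

The last assertion follows from (a)–(c), because $E^*[\,|\nabla b|\,|n,y]$ is finite by Lemma 3.1(ii). □

When (7) holds for all $\ell$, the posterior imprecision of $a^T\nabla b$ is
$$\frac{\sup_{\mathbb L}a^T\ell-\inf_{\mathbb L}a^T\ell}{n-\nu}.$$
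It does not depend on the sample mean. This benefit, which motivates translation invariance in [8], thus survives for every $\mathscr W$.

Ignorance also extends to the usual hypotheses and predictions.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4(b), let $a\ne0$. Then $\mathscr M_\nu$ has the following properties.*

**(B1)** *The indicators of $\{a^Tw>t\}$ and $\{a^T\nabla b>t\}$, and the predictive probability $Q_w(a^TY>t)$, have lower expectation $0$ and upper expectation $1$. Here $t$ lies in the range of $a^Tw$ in the first case, and in the range of $a^T\nabla b$ in the other two.*

**(B2)** *Property (A2) holds for every bounded continuous function that is constant along lines in direction $a$. For $k\ge2$, this includes all bounded continuous functions of one component of $w$.*

*Proof.* Replacing $(a,t)$ by $(-a,-t)$ in (B1), and $g$ by $-g$ in (B2), reduces the claims to upper expectations. Let $s'<1$ in (B1) and $s'<\sup g$ in (B2). By Lemma 4.1(i), it suffices to show that $\{g>s'\}$ either has infinite volume or contains all points of $\mathscr W$ near some boundary point.

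For the first indicator and for (B2), choose an open ball $B\subset\mathscr W$ such that $g>s'$ on $(B+\mathbb R^+a)\cap\mathscr W$. For the other two functions, choose any open ball $B\subset\mathscr W$. If $w=v+\tau a$ with $v,w\in\mathscr W$ and $\tau>0$, convexity and Markov's inequality give
$$a^T\nabla b(w)\ge\frac{b(w)-b(v)}\tau,\qquad Q_w(a^TY\le t)\le e^{\tau t+b(v)-b(w)}.\tag{8}$$

Suppose the ray from some $v_0\in B$ in direction $a$ leaves $\mathscr W$ at $z=v_0+\tau a$. As $w\to z$, we have $w-\tau a\to v_0$ and $b(w)\to\infty$. So $g>s'$ near $z$, by the choice of $B$ or by (8).

Otherwise all these rays stay in $\mathscr W$. On each of them $g>s'$ eventually, by the choice of $B$ or by (5) and (8). By Fubini's theorem, $\{g>s'\}$ has infinite volume. □

## 5. Prior Near-Ignorance: Two Optimality Properties

We first show that abandoning conjugacy gains no ignorance, even when $\alpha_*=0$. Let $\mathscr V$ be the space of bounded functions that are uniformly continuous for the metric $|w-v|+\|Q_w-Q_v\|_{TV}$. Its members are continuous on $\mathscr W$. It contains $\mathscr U$ and the probability of every event involving finitely many observations.

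**Theorem 5.1.** *In a regular family, let a model satisfy (A4) on $\mathscr U$ and (A2) for some $g\in\mathscr V$.*

*(i) Then $\limsup_{w\to\partial}g=\sup g$ and $\liminf_{w\to\partial}g=\inf g$.*

*(ii) Suppose also that $\overline E[\,|\nabla b|\,|n,y]<\infty$ for some $n$ and $y\in\mathscr Y_0$. Then $\mathscr M_\nu$, with $y_*=y$ and any $\nu>kn$, satisfies (A2) for $g$.*

*Proof.* We may assume that $g$ is not constant, and by symmetry we treat only its supremum.

(i) Choose $w_0$ with $g(w_0)<\sup g$. Choose a continuous $\phi$, with compact support in $\mathscr W$, such that $\phi(w_0)=1$ and $0\le\phi\le c(\sup g-g)$. By the law of large numbers, some sequence of observations has means tending to $\nabla b(w_0)$. Along it, (A4) and the last assertion of Lemma 4.3 give a pair $(m,y')$, with $y'\in\mathscr Y_0$, such that $\underline E[\phi|m,y']>1/2$.

The posterior expectation of $\phi$ thus exceeds $1/2$ eventually along every net. Since $\overline E[g]=\sup g$, we can select priors $P_j$ from the nets such that
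$$\int g\,dP_j\to\sup g,\qquad \int e^{-mD_{y'}}dP_j\le2\int\phi\,dP_j.$$
The first relation forces $\int\phi\,dP_j\to0$. The second then gives $P_j(K)\to0$ for every compact $K\subset\mathscr W$. This proves (i).

(ii) Fix $T>\overline E[\,|\nabla b|\,|n,y]$ and write $D=D_y$. Eventually along every net, $\int|\nabla b|e^{-nD}dP_i\le T$, so we may require this of the $P_j$ as well. By Markov's inequality, $P_j(|\nabla b|\le2Te^{nD})\ge1/2$. Together with the properties of $P_j$ above, this yields points $w_j\to\partial$ with
$$g(w_j)\to\sup g,\qquad t_j:=D(w_j)\to\infty,\qquad |\nabla D(w_j)|\le ce^{nt_j}.$$

Fix a closed ball $B\subset\mathscr W$. For large $j$ and $x\in B$, we have $D(x)\le t_j$, and $|x-w_j|\le ct_j$ by Lemma 3.1(i). Put
$$\theta_j=t_j^{-2}e^{-nt_j},\qquad S_j=(1-\theta_j)w_j+\theta_jB\subset\mathscr W.$$
For $v\in S_j$ we have $|v-w_j|\le ce^{-nt_j}/t_j$. Convexity then gives
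$$t_j\ge D(v)\ge t_j+\nabla D(w_j)^T(v-w_j)\ge t_j-c/t_j.$$
Consequently the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(Q_{w_j}\|Q_v)=D(v)-t_j-\nabla D(w_j)^T(v-w_j)\le c/t_j.$$
By Pinsker's inequality and $g\in\mathscr V$, we obtain $\inf_{S_j}g\to\sup g$. On the other hand,
$$\int_{S_j}e^{\nu D}\ge c\,t_j^{-2k}e^{(\nu-kn)t_j}\to\infty.$$
Thus $\int(g-s)^+e^{\nu D}=\infty$ for every $s<\sup g$, and Lemma 4.1(i) completes the proof. □

We next show that the threshold in Theorem 4.4(c) is exact, and that the obstruction disappears if only bounded functions are to be learned. The construction attaches mass near the boundary, in the spirit of [9, Th. 1]. What matters here is where the mass is placed.

**Theorem 5.2.** *For every regular family there is a smooth $\rho\ge1$ such that $\mathscr M(\rho)$ satisfies (4), and satisfies (A3)–(A4) on all bounded Borel functions. If $\alpha_*>0$, it satisfies (A3)–(A4) on $\mathscr B$, and for $\mathbb L=\{0\}$,*
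$$\overline E\big[\,|\nabla b|\ \big|\,n,y\big]<\infty\qquad\text{for all }n>1/\alpha_*\text{ and }y\in\mathscr Y_0.$$

*Proof.* If $\mathscr W=\mathbb R^k$, take $\rho=1$. Otherwise, let the sequence $(z_j)$ list each point of a countable dense subset of $\partial\mathscr W$ infinitely often. Let $O_j$ be the open set of points $w\in\mathscr W$ with
$$|w-z_j|<1/j,\qquad b(w)>j(1+|w|),\qquad |\nabla b(w)|<e^{(1/\alpha_*+1/j)b(w)}.$$
The last condition is omitted if $\alpha_*=0$. The blow-up of $b$ and Lemma 3.3(ii) show that $O_j$ is non-empty.

Choose a smooth probability density $\phi_j$ with compact support in $O_j$, and put $\rho=1+\sum_j\phi_j$. The sum is locally finite because $b>j$ on $O_j$. Every neighbourhood of a boundary point contains infinitely many $O_j$. So $\rho$ diverges at every boundary point, and Lemma 4.2 gives (4).

For $x\in\mathbb R^k$ and $m>0$,
$$x^Tw-mb(w)\le-mj\quad\text{on }O_j,\qquad\text{provided }mj\ge|x|.\tag{9}$$
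With Lemma 3.1(ii), this shows that $\int\rho e^{-nD_y}<\infty$ for all $n>0$ and $y\in\mathscr Y_0$. Lemma 4.3 therefore applies with $V=1$.

Now let $n>1/\alpha_*$ and put $m=(n-1/\alpha_*)/2$. For large $j$ we have $|\nabla b|e^{-nb}\le e^{-mb}$ on $O_j$. Then (9), with $x=ny$, and Lemma 3.1(ii) give $\int\rho|\nabla b|e^{-nD_y}<\infty$. This proves the stated finiteness, and Lemma 4.3 applies with $V=1+|\nabla b|$. □

## 6. Some Examples

The function $\alpha$ is upper semicontinuous on $\partial\mathscr W$. Hence $\alpha_*$ is its infimum over any dense subset, and it suffices to inspect generic boundary points. In the table, $p$ is a known shape parameter.

| Family | $e^{b(w)}$, up to a constant | $\alpha_*$ |
|---|---|---|
| Gamma, known shape | $(-w)^{-p}$ | $p$ |
| Negative binomial | $(1-e^w)^{-p}$ | $p$ |
| Dirichlet | $\prod_i\Gamma(w_i)/\Gamma(\sum_iw_i)$ | $1$ |
| Wishart | $\det(-w)^{-p}$ | $p$ |
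| Normal, $w=(\xi,-\Lambda/2)$ | $\det(\Lambda)^{-1/2}\exp(\xi^T\Lambda^{-1}\xi/2)$ | $\infty$ |
| Logarithmic series | $-\ln(1-e^w)$ | $0$ |
| Gamma, both parameters unknown | $\Gamma(w_1)(-w_2)^{-w_1}$ | $0$ |

### 6.1 Families with Positive Index

The exponential and centred Normal families are the cases $p=1$ and $p=1/2$ of the first row. Theorem 4.4(b) gives $\nu>1$ and $\nu>2$, respectively. These are the values found case by case in [8, Sec. 6].

For the Normal family with unknown mean and covariance, consider the boundary points where $\Lambda$ has a one-dimensional kernel not orthogonal to $\xi$. They are dense, and $b\ge c/d$ near each of them. Thus every $\nu>0$ works, in every dimension.

### 6.2 Families with Index Zero

For the logarithmic series, the proof of Theorem 4.4(c) uses only that each event $\{w>-\varepsilon\}$ has upper probability one. So any model that is ignorant about all one-sided hypotheses gives the mean an infinite upper posterior expectation. This holds for every $n$ and every sample mean greater than one.

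For the two-parameter Gamma family, $\alpha((w_1,0))=w_1$ when $w_1>0$. The obstruction therefore comes from small shapes. Theorems 4.4(a), 5.1 and 5.2 still apply to both families.

### 6.3 The Factor $k$

On the negative orthant, put $x=-w$ and
$$e^{b(w)}=\Big(\sum_ix_i\Big)^{-1}-\sum_i\ln(1-e^{-x_i}).$$
This is the Laplace transform of a uniform measure on the positive diagonal plus a logarithmic series measure on each axis. Here $\alpha(0)=1$, while $e^{\nu b}$ is integrable near $0$ for every $\nu<k$. The constant in the first assertion of Lemma 3.3(iii) is therefore optimal.

## 7. Comparison with the Model of Benavoli and Zaffalon

For $\mathscr W=\mathbb R^k$ and $\nu=0$, the kernels (3) and their proper posteriors are those of [8, Th. 4.6]. Only the truncations differ, and the change enlarges the class on which the model is ignorant. For example, let $k=1$ and $\mathbb L=[-r,r]$. The truncations of [8] give $\overline E[\sin w]=r/\sqrt{1+r^2}$, whereas (4) gives $1$. In addition, (6) supplies a rate and requires no continuity of $g$.

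The choice of truncations already matters for the mean. The proof of [8, Th. 4.6] takes limits one coordinate at a time, in a fixed order. Let $\mu$ be uniform on the unit disc, so that $|\partial_1b|\le|w_1|/|w|$. If the limit in the second coordinate is taken first, the expectation of $\partial_1b$ tends to zero for every $\ell$, although its range is $(-1,1)$. A fixed order thus does not always deliver (A2). Lemma 4.2 repairs this.

The stronger ignorance has a price for data on the boundary of $\mathscr Y_0$. In the trinomial family with $w_i=\ln(\theta_i/\theta_3)$, the function $g=(1-|w_1|-e^{w_2})^+$ belongs to $\mathscr G_\partial$. If the second category is never observed, the likelihood is bounded away from zero on $\{g>0\}$. As in [10], every model with $\overline E[g]=1$ then keeps upper posterior expectation $1$. Yet under a proper conjugate prior, the posterior expectation of $g$ tends to $0$ if the frequency of the first category tends to $0.9$. So no model can combine (A2) on $\mathscr G_\partial$ with convergence along all sequences.

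## 8. Conclusions

For regular exponential families, the assumption $\mathscr W=\mathbb R^k$ can be replaced by $\alpha_*>0$. This condition is necessary and sufficient for ignorance on $\mathscr G_\partial$ to be compatible with convergence for the norm of the mean. When it holds, conjugate kernels with a negative number of pseudo-observations achieve both, together with invariance under homeomorphisms on $\mathscr U$. Among all models that are ignorant on $\mathscr G_\partial$, the threshold on the sample size for finite posterior means is exactly $1/\alpha_*$.

We have not decided the borderline case $n=1/\alpha_*$, nor whether $\nu>1/\alpha_*$ suffices in Theorem 4.4(b) when $\mathscr W$ is not a polyhedron. Generalized linear models, the other extension proposed in [8], are not treated here.
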